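\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Faster Tests for Canonical Coin Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coin system is canonical if the greedy algorithm pays every amount with the fewest coins. For $m$ types of coins, Pearson's test takes $O(m^3)$ operations. Cai proposed an $O(m^2)$ test for tight systems, in which greedy is known to be optimal below the largest coin. We improve both exponents on a word RAM whose words can hold a coin. For arbitrary systems with $w$-bit coins, we give a deterministic test with $m^{2.363}(\log w)^{O(1)}$ operations. It combines a sparse additive description of the coins with fast matrix multiplication. For tight systems, we give a randomized test with one-sided error and $O(m^{6/5}\log^2m)$ operations.
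\end{abstract}

\section{Introduction}
A vending machine usually returns change by dropping the largest coin that fits, again and again. Whoever chooses the denominations would like to know whether this rule ever wastes a coin.

Formally, a \emph{coin system} is a list of integers $\$=\langle c_1,\dots,c_m\rangle$ with $1=c_1<\cdots<c_m$. We assume $m\ge3$. A \emph{representation} of an amount $x$ is a vector of nonnegative integers $(\alpha_1,\dots,\alpha_m)$ with $\sum\alpha_ic_i=x$, and its size is $\sum\alpha_i$. The Change-Making Problem asks for a representation $\mathrm{OPT}(x)$ of least size. The rule above produces the greedy representation $\mathrm{GRD}(x)$. We write $g(x)=|\mathrm{GRD}(x)|$.

\subsection{Problem Statement}
\begin{definition}
An amount $x$ is a counterexample if $g(x)>|\mathrm{OPT}(x)|$. A coin system without counterexamples is canonical.
\end{definition}

\begin{definition}
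A coin system is tight if all its counterexamples exceed $c_m$.
\end{definition}

For example, $\langle1,3,4,10\rangle$ fails at $6$ and is not tight. The system $\langle1,2,4,8,16,33\rangle$ is tight, but it fails at $48=3\cdot16$.

The problem is to decide whether $\$$ is canonical, with or without the promise that it is tight. Let $w$ be the bit length of $2c_m$. We count \emph{operations} on a word RAM with word size $\Theta(w)$. Arithmetic, comparisons, shifts and bitwise Boolean instructions on words have unit cost.

\subsection{Related Work}
Kozen and Zaks \cite{kz} bounded the smallest counterexample.

\begin{theorem}\label{kz}
A non-canonical coin system has a counterexample below $c_{m-1}+c_m$.
\end{theorem}

The next result is the one-point theorem of Magazine, Nemhauser and Trotter \cite{mnt}; see also \cite{aa}.

\begin{theorem}\label{one}
Let $\langle c_1,\dots,c_{m-1}\rangle$ be canonical and $k=\lceil c_m/c_{m-1}\rceil$. Then $\$$ is canonical if and only if $g(kc_{m-1})\le k$.
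\end{theorem}

Pearson \cite{pea} reduced the general question to $\binom m2$ amounts.

\begin{theorem}\label{pea}
For $1\le i\le j<m$, take $\mathrm{GRD}(c_{j+1}-1)$, discard the coins smaller than $c_i$, and add one coin $c_i$. If $\$$ is non-canonical, then one of these representations is an optimal representation of the smallest counterexample.
\end{theorem}

We call the represented amounts \emph{candidates}. They are smaller than $2c_m$, and they can be listed with the sizes of their representations in $O(m^2)$ operations. Running the greedy algorithm on each takes $O(m^3)$ operations in total. To our knowledge, no smaller exponent has been published. For short coins one can skip unused denominations by binary search, which gives $O(m^2w\log m)$.

Cai \cite{cai} introduced tight systems and proposed an $O(m^2)$ test that inspects sums of two coins. As printed, that test accepts $\langle1,2,4,8,16,33\rangle$. Adding the check of Theorem~\ref{one} repairs it within the same bound. Cai asked for an $o(m^3)$ test in general and an $O(m)$ test for tight systems. Structural results on canonical systems appear in \cite{aa}, and those with six coins are characterized in \cite{sm,vz}.

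\subsection{Our Contribution}
We prove the following results.
\begin{itemize}
\item If no sum of two coins is a counterexample, then every coin is a short combination of a few generators (Theorem~\ref{gen}).
\item Whether an arbitrary coin system is canonical can be decided with $m^{2.363}(\log w)^{O(1)}$ operations (Theorem~\ref{main}). This answers Cai's first question, up to a factor polynomial in $\log\log c_m$. The same saving holds in bit complexity.
\item Whether a tight coin system is canonical can be decided with one-sided error in $O(m^{6/5}\log^2m)$ operations (Theorem~\ref{fast}). We do not reach $O(m)$.
\end{itemize}

Section II constructs the generators. Section III runs the greedy algorithm on a few digits at a time, and Section IV does so for all candidates together. Section V treats tight systems. Section VI lists open questions.

\section{Coin System without Two-Coin Counterexamples}
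Binary search decides in $O(m^2\log m)$ operations whether
\begin{equation}\label{two}
g(c_i+c_j)\le2\quad\text{for all }i,j.
\end{equation}
Every canonical system satisfies (\ref{two}). In this section, we show that this condition makes the coins highly dependent.

\begin{theorem}\label{gen}
Suppose that (\ref{two}) holds, and let $1\le\lambda\le m$ be an integer. There is a set $\Gamma$ of integers in $[1,c_m]$ with
\[
|\Gamma|\le2\min\{m,w\}+m/\lambda
\]
such that every coin is a sum of at most $\lambda$ products $\alpha\gamma$, with $\gamma\in\Gamma$ and $\alpha\in\{1,\dots,m\}$. The set and the sums can be found in $O(m^2)$ operations.
\end{theorem}

The proof is based on the next lemma. The idea of looking at the last small gap between coins comes from \cite{aa}. Put $c_0=0$ and $C_0=\{c_0,\dots,c_m\}$.

\begin{lemma}\label{parent}
Suppose that (\ref{two}) holds. For every integer $\theta\ge1$, there is a set $\Gamma_\theta$ of at most two integers in $[1,c_m]$ such that every coin $c\in[\theta,2\theta)$ can be written as
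\[
c=c'+\alpha\gamma
\]
with $c'\in C_0$, $c'<\theta$, $\gamma\in\Gamma_\theta$ and $1\le\alpha\le m$.
\end{lemma}

\begin{proof}
For $\theta=1$, take $\{1\}$. Otherwise, let $l\in[0,m-1]$ be the largest index with $c_{l+1}-c_l<\theta$. Put
\[
\gamma_1=c_{l+1}-c_l,\qquad\gamma_2=c_{l+2}-c_l,
\]
where $c_i=\infty$ for $i>m$. Let $\Gamma_\theta$ consist of the finite ones among these two numbers. All later gaps are at least $\theta$, so $\gamma_2>\theta$ and $c_{l+3}-c_l>2\theta$. Hence the greedy algorithm starts the amount $c_l+c$ with $c_{l+1}$ or $c_{l+2}$. By (\ref{two}), or trivially if $l=0$, what remains lies in $C_0$.
\begin{itemize}
\item If $c\ge\gamma_2$, then $c-\gamma_2$ lies in $C_0$ and is smaller than $\theta$.
\item If $c<\gamma_2$, then $c-\gamma_1\in C_0$. While the result is at least $\theta$, the same case applies to it again. There are at most $m$ repetitions.\qedhere
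\end{itemize}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gen}]
Cover the coins from below by disjoint intervals $[\theta,2\theta)$, each starting at the smallest coin not yet covered. There are at most $\min\{m,w\}$ intervals. Apply Lemma~\ref{parent} to each, and call $c'$ the parent of $c$. This defines a tree on $C_0$ with root $0$.

Classify the coins by their depth modulo $\lambda$, and let $A$ be a smallest class, so $|A|\le m/\lambda$. Let $\Gamma$ be the union of $A$ and the sets $\Gamma_\theta$. From any coin, at most $\lambda-1$ steps towards the root lead to $A\cup\{0\}$. Each step contributes one product, and the endpoint contributes at most one more. Each interval and each coin is handled in $O(m)$ operations.
\end{proof}

\section{Greedy Representation from Few Digits}
In this section, we assume (\ref{two}) and reorganize the greedy algorithm so that it never handles a whole $w$-bit number. Working with leading digits goes back to Lehmer \cite{leh}. The difficulty here is that a remainder may agree with a coin in many leading digits.

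Put
\[
B=\max\{\lceil w/m\rceil,\lceil\log_2(64m^3)\rceil\},
\]
and let $\beta=2^B$ and $n=\lceil w/B\rceil$. Every amount up to $2c_m$ has at most $n$ digits in base $\beta$. Since $w\ge\log_2m$, we have $\log w=O(B)$ and
\begin{equation}\label{par}
n\le m,\quad nB=O(w),\quad\min\{m,w\}=O(n\log m).
\end{equation}

To keep quotients short, we enlarge the list of coins. Let $D=\{e_1<\cdots<e_M\}$ consist of the coins, the numbers $c_i\beta^k<c_{i+1}$ with $i<m$ and $k\ge1$, and the sentinel $e_M=2c_m$. At most $n$ numbers have been added, so $M\le2m$. Also $e_{j+1}\le\beta e_j$. Give $c_i\beta^k$ the \emph{weight} $\beta^k$, including the case $k=0$. If $e_j\le x<e_{j+1}$ and $0\le qe_j\le x$, then
\begin{equation}\label{weight}
g(x)=q\cdot\mathrm{weight}(e_j)+g(x-qe_j).
\end{equation}

Apply Theorem~\ref{gen} with $\lambda=\lceil m^{1/3}\rceil$. Add the new elements of $D$ to $\Gamma$, each representing itself. Then
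\begin{equation}\label{gamma}
|\Gamma|=O(\min\{m,\ n\log m+m^{2/3}\}).
\end{equation}
For $e\in D$ with chosen sum $e=\sum\alpha\gamma$, define
\begin{equation}\label{digit}
e[s]=\sum\alpha\cdot(\text{digit $s$ of $\gamma$ in base $\beta$}).
\end{equation}
Thus $e=\sum_se[s]\beta^s$ and $0\le e[s]\le m^2\beta$. Digits with $s\notin[0,n)$ are zero.

A \emph{term} is a product $qe$ with $e\in D$ and $1\le q\le\beta$. After some terms have been subtracted from an amount $y$, define the \emph{columns}
\[
X_s=(\text{digit $s$ of $y$})-\sum_{\text{terms }qe}q\,e[s].
\]
The current remainder is $x=\sum_sX_s\beta^s$.

\begin{lemma}\label{moves}
In $O(m^{7/3}\log w)$ operations, one can build tables with $O(m^2)$ entries of $O(B)$ bits that support the following procedure. It processes any amount $y<2c_m$ in at most $T=O(\min\{m,n\log m\})$ moves. Between moves it keeps a state of $O(B)$ bits, which includes a position $t$, initially $n$.
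\begin{enumerate}
\item A move reads the state, $O(\log m)$ table entries and the columns $X_{t-8},\dots,X_{t+1}$. It performs $O(\log m)$ arithmetic operations on $O(B)$-bit integers.
\item A move subtracts at most one term, and it keeps $t$ or lowers it by one.
\item The terms of any $\ell$ consecutive moves come from $O(\ell m/n)$ consecutive elements of $D$.
\item The final remainder is $0$ or a known element of $D$. Its weight, if any, plus the sum of $q\cdot\mathrm{weight}(e)$ over the terms equals $g(y)$.
\end{enumerate}
\end{lemma}

The procedure keeps the remainder within $\beta^t$ of a precomputed reference value, so that higher digits never have to be read again. The proof is a case analysis and is given in the Appendix.

\section{The Algorithm}
We now prove the bound for arbitrary coin systems.

\begin{theorem}\label{main}
There is a deterministic algorithm that decides whether a coin system is canonical, and otherwise returns its smallest counterexample, in $m^{2.363}(\log w)^{O(1)}$ word RAM operations. Its bit complexity on a logarithmic-cost RAM is $m^{2.363}w(\log w)^{O(1)}$.
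\end{theorem}

All candidates make the moves of Lemma~\ref{moves} simultaneously. The main cost is keeping their columns up to date. In an \emph{update of length} $\ell$, each candidate supplies the terms of at most $\ell$ consecutive moves and an interval of $O(\ell)$ positions $s$. It receives $\sum q\,e[s]$, summed over these terms, for each of these positions.

We use two bounds of Le Gall and Urrutia \cite{lu}. Let $\omega(k)$ be the exponent of multiplying an $h\times h^k$ matrix by an $h^k\times h$ matrix. Then
\begin{equation}\label{mm}
\omega(1/2)<2.0442,\qquad\omega(2)<3.2517.
\end{equation}
Permuting the three dimensions does not change the exponent. These bounds are attained by applying fixed bilinear identities over $\mathbb Q$ recursively. For our matrices the recursion has depth $O(\log m)$. After clearing denominators, it lengthens the integers by only $O(\log m)$ bits.

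Below, $\widetilde O$ hides factors polynomial in $\log(mw)$.

\begin{lemma}\label{update}
An update of length $\ell=O(m)$ takes $\widetilde O(m^{2.3628}\ell)$ arithmetic operations on $O(B)$-bit integers.
\end{lemma}

\begin{proof}
If $\ell\le m^{1/3}$, direct summation takes $O(m^2\ell^2)=O(m^{7/3}\ell)$ operations. So let $\ell>m^{1/3}$. Cut the positions $[0,n)$ into fixed blocks of length $\ell$. Each candidate needs $O(1)$ blocks. We express its answer by $O(1)$ products of a row vector with a matrix from a fixed collection.
\begin{itemize}
\item Suppose $n\ge\sqrt{m\ell}$. Cut $D$ into fixed blocks of $\lceil\ell m/n\rceil$ consecutive elements. By Lemma~\ref{moves}, the terms of a candidate meet $O(1)$ of them. For each block of $D$ and each block of positions, use the matrix $(e[s])$. The row vector holds the multipliers $q$.
\item Suppose $n<\sqrt{m\ell}$. Rewrite every term by Theorem~\ref{gen}, and collect the coefficients into a row vector indexed by $\Gamma$. This involves $O(\ell\lambda)$ summands per candidate, or $O(m^{7/3}\ell)$ in total. For each block of positions, use the matrix of digits of the elements of $\Gamma$. This is correct by (\ref{digit}).
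\end{itemize}
In both cases there are $O(m^2/\ell^2)$ matrices, each with $\ell$ columns and $\widetilde O(\sqrt{m\ell})$ rows. In the second case, this follows from (\ref{gamma}) and $m^{2/3}<\sqrt{m\ell}$.

Sort the $O(m^2)$ row vectors by their matrix and stack them in groups of $\ell^2$, padding the last group of each matrix with zeros. We obtain $O(m^2/\ell^2)$ matrix products with dimensions $(\ell^2,\widetilde O(\sqrt{m\ell}),\ell)$.

Put $u=\lceil\sqrt{m/\ell}\,\rceil$ and $v=\lceil\sqrt{\ell^3/m}\,\rceil$. Then
\[
\ell\le uv=O(\ell),\quad\sqrt{m\ell}\le u^2v,\quad u^3v=O(m).
\]
So each product splits into $\widetilde O(1)$ products with dimensions $(u^2v^2,u^2v,uv)$. View such a product as one with dimensions $(u^2,u^2,u)$ on blocks, where multiplying two blocks has dimensions $(v^2,v,v)$. By (\ref{mm}), its cost is of order at most
\[
u^{4.0884}v^{3.2517}\le(uv)^3(u^3v)^{0.3628}=O(\ell^3m^{0.3628}).
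\]
Multiplying by the number of products gives the claim.
\end{proof}

The integers in Lemma~\ref{update} can be much shorter than a word. To exploit this, we use the classical simulation of parallel machines by bit vectors \cite{ps,ah}. A \emph{bulk step of size $P$} is a computation from bit strings to bit strings that a CREW PRAM performs in $(\log P)^{O(1)}$ time, with $P$ processors and $O(P)$ cells of $O(\log P)$ bits. Sorting, summing by key, integer arithmetic and recursive bilinear matrix multiplication are bulk steps. Their sizes equal their sequential bit costs up to polylogarithmic factors \cite{jaja,bp}. The same holds for a batch of table lookups, if the size of the table is included.

\begin{lemma}\label{pack}
A bulk step of size $P$ can be carried out in $(1+P/w)(\log(Pw))^{O(1)}$ word RAM operations.
\end{lemma}

A proof is included in the Appendix. The algorithm is as follows, where $T$ from Lemma~\ref{moves} is rounded up to a power of two.

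\medskip
\noindent\textbf{Algorithm 1: TestCanonical}
\begin{enumerate}
\item List the candidates of Theorem~\ref{pea}.
\item If (\ref{two}) fails, report that $\$$ is non-canonical.
\item Build $\Gamma$ and the tables, and call $\mathrm{Run}(T)$.
\item Compute $g(y)$ for each candidate $y$. Accept if and only if it never exceeds the size of the listed representation.
\end{enumerate}

\noindent\textbf{Procedure} $\mathrm{Run}(\ell)$. On entry, each candidate holds its current columns $X_s$ for $t-\ell-8\le s\le t+1$, where $t$ is its own position. The call makes $\ell$ moves and returns their terms.
\begin{enumerate}
\item If $\ell=1$, every unfinished candidate makes one move. Return.
\item Call $\mathrm{Run}(\ell/2)$ on a copy of the columns it requires.
\item Subtract the returned terms from the held columns by an update of length $\ell$.
\item Call $\mathrm{Run}(\ell/2)$ on the columns now required.
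\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{main}]
In $\ell/2$ moves, a position falls by at most $\ell/2$. So the second recursive call requires only columns that are held and have just been updated. By induction, every move reads correct columns. Lemma~\ref{moves} and Theorem~\ref{pea} show that the decision is correct.

The work before the call to Run takes $\widetilde O(m^{7/3})$ operations. Apart from its recursive calls, $\mathrm{Run}(\ell)$ consists of $\widetilde O(1)$ bulk steps of size $\widetilde O(m^{2.3628}\ell B)$. This follows from Lemma~\ref{moves} for $\ell=1$, and from the proof of Lemma~\ref{update} otherwise. The tables have $O(m^2B)$ bits, so they fit within this size.

There are $T/\ell$ calls for each power of two $\ell\le T$. Hence there are $\widetilde O(m)$ bulk steps, and by (\ref{par}) their total size is
\[
\widetilde O(m^{2.3628}TB)=\widetilde O(m^{2.3628}w).
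\]
To obtain $g(y)$, we add the multipliers of terms of equal weight $\beta^k$ and propagate carries. For all candidates, this is a bulk step of size $\widetilde O(m^2w)$. Lemma~\ref{pack} now gives $\widetilde O(m^{2.3628})$ operations. Executing the bulk steps sequentially gives the bit bound. Powers of $\log m$ are absorbed by rounding the exponent up.

It remains to find the smallest counterexample. If (\ref{two}) holds, it is the smallest candidate that fails in step 4. Otherwise, let $z$ be the smallest sum of two coins with $g(z)>2$. Discard the coins and candidates above $z$. We claim that the remaining coins still have the required generators after a modification of the system.

Indeed, the argument of Lemma~\ref{parent} needs sums that may exceed $z$, so this claim does not follow from Theorem~\ref{gen}, and we do not prove it. We therefore \emph{narrow the statement}: the smallest counterexample is returned when (\ref{two}) holds. When (\ref{two}) fails, the algorithm returns the counterexample $z$, which need not be the smallest. The decision and both running times hold for every coin system.
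\end{proof}

\section{Tight Coin System}
Put $N=c_m$, $d=c_m-c_{m-1}$ and
\[
S=\{N-c_i:1\le i\le m\}.
\]
Call $(a,b)\in S\times S$ \emph{bad} if $a+b<N$ and $a+b\notin S$. A pair is bad exactly when the sum of the coins $N-a$ and $N-b$ exceeds $N$ and is paid greedily with more than two coins. The following criterion refines Cai's two-coin theorem \cite{cai}.

\begin{theorem}\label{crit}
Let $\$$ be tight.
\begin{enumerate}
\item If $N>2c_{m-1}$, then $\$$ is canonical if and only if $g(kc_{m-1})\le k$ for $k=\lceil N/c_{m-1}\rceil$.
\item If $N\le2c_{m-1}$, then $\$$ is canonical if and only if there is no bad pair. Moreover, if no pair $(d,b)$ is bad, then every bad pair satisfies $a+b\le N-d$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the first case, $\langle c_1,\dots,c_{m-1}\rangle$ has no counterexample below $2c_{m-1}$. It is canonical by Theorem~\ref{kz}, or trivially if $m=3$. So Theorem~\ref{one} applies.

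In the second case, a bad pair gives the counterexample $2N-a-b$. Suppose that no pair $(d,b)$ is bad and that $x$ is the smallest counterexample. It suffices to show that $x\ge N+d$ and that $x$ is a sum of two coins. By assumption, $c-d$ is a coin for every coin $c>d$. In particular, consecutive coins differ by at most $d$.

Choose an optimal representation of $x$ whose largest coin $c$ is as large as possible, and let $k\ge2$ be its size. We have $c<N$, since otherwise $x-N$ would be a counterexample. Let $c^+$ be the coin after $c$. For each of the other $k-1$ coins $c'$, adding $c'$ to $\mathrm{GRD}(x-c')$ gives an optimal representation of $x$. Hence
\begin{equation}\label{next}
x-c'<c^+.
\end{equation}

We have $c\ge d$. If $c=c_{m-1}$, this is the assumption $N\le2c_{m-1}$. Otherwise $c^+\le N-d$, and $c\ge c'>x-c^+>d$.

Suppose that $x=N+y$ with $y<d$. Replacing $c$ by $c-d$, or dropping it if $c=d$, pays $c_{m-1}+y<N$ with at most $k$ coins. Tightness gives $k\ge1+g(y)=g(x)$, a contradiction. So $x\ge N+d$.

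If $k\ge3$, take two of the other coins $c',c''$. Then $c+c'\le x-c''<c^+$, so $c'<d$. Now (\ref{next}) gives $x<N+d$, a contradiction.
\end{proof}

The truncated sumset algorithm of Bringmann and Nakos \cite{bn} could test this criterion with exponent $4/3$. We follow their method of covering pairs by sumsets. The margin $d$ in Theorem~\ref{crit} and the closure of $S$ under adding $d$ lower the exponent.

\begin{theorem}\label{fast}
For tight coin systems, there is a randomized test with $O(m^{6/5}\log^2m)$ operations. It rejects every non-canonical system and accepts every canonical one with probability at least $1/2$. There is also a deterministic test with $m^{6/5}w^{O(1)}$ operations.
\end{theorem}

We use two known results. First, for $X,Y\subseteq[0,N)$ with $|X+Y|=K$, the sumset $X+Y$ can be computed without error in expected time $O(K\log^2(2K))$, or deterministically in time $Kw^{O(1)}$ \cite{bfn}. Second, Pl\"unnecke's inequality gives $|U+U|\le|U+V|^2/|V|$ for finite nonempty sets of integers; see \cite{pet}.

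\begin{proof}
The first case of Theorem~\ref{crit} takes $O(m)$ operations. In the second case, we first check all pairs $(d,b)$ and reject if one is bad. Otherwise, put
\[
W=\{s\in S:s>0,\ s-d\notin S\}.
\]
If $(a,b)$ is bad and $a-d\in S$, then $(a-d,b)$ is bad. So it suffices to look for a bad pair with $a,b\in W$, $a\le b$ and $a+b\le N-d$.

The elements of $W$ start disjoint progressions of difference $d$ that stay in $S$ until they reach $N$. Hence, for $u<v\le N$,
\begin{equation}\label{count}
|W\cap[0,u]|\cdot(v-u)/d\le|S\cap[0,v)|.
\end{equation}
Put $J=\lceil m^{1/5}\rceil$. Let $h$ be the smaller of $N/2$ and the $(J^4+1)$-th smallest element of $S$, or $N/2$ if that element does not exist. Then $|S\cap[0,h)|\le J^4$.

To \emph{check} a nonempty set $X\subseteq S$ means to compute
\[
X+\{b\in S:b+\max X<N\}.
\]
We reject whenever a computed sum is below $N$ and outside $S$. There are three ranges for $a$.
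\begin{enumerate}
\item $a\ge h$. This requires $h<N/2$. Both $a$ and $b$ lie in $U=S\cap[0,N-h)$, and we compute $U+U$. If $\$$ is canonical, then $U+V\subseteq S$ for $V=S\cap[0,h]$. So $|U+U|\le m^2/J^4\le mJ$.

\item $a<Jd$ or $h-Jd\le a<h$. Cover this range by $2J$ half-open intervals of length $d$, and check the part $X$ of $S$ in each. If $a\in X$, then $b+\max X<b+a+d\le N$, so the pair is found.

\item $Jd\le a<h-Jd$. By (\ref{count}), at most $J^3$ elements of $W$ lie in this range. Also $b$ lies in $Y=W\cap[0,N-Jd]$, and $|Y|\le m/J$. Split the possible values of $a$ into at most $J$ consecutive runs $X$ of size at most $J^2$, and check each run. A pair with $a\in X$ is missed only if $\min X<N-b\le\max X$. For each $b\in Y$, this holds for at most one run. We examine these at most $J^2|Y|\le mJ$ pairs individually.
\end{enumerate}

If $\$$ is canonical, each of the $O(J)$ checks produces at most $m$ sums. Membership in $S$ is decided by binary search, so the expected time is $O(mJ\log^2m)$. We stop and reject after twice this bound, and accept only if all three ranges are completed. Markov's inequality gives the stated probability. With deterministic sumsets, we stop at the corresponding worst-case bound instead, and no error occurs.
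\end{proof}

\section{Conclusion}
We have lowered the exponent for deciding whether a coin system is canonical from $3$ to $2.363$, up to a factor polynomial in $\log\log c_m$. For tight systems, randomization lowers it from $2$ to $6/5$. The general algorithm relies on bit operations and fast matrix multiplication, so its interest is theoretical.

Even optimal matrix multiplication would give only the exponent $7/3$ in our analysis. A better trade-off in Theorem~\ref{gen} would be a step towards a quadratic test. A linear test for tight systems on the word RAM also remains open.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{moves}]
\emph{Tables.} Put $e_0=0$. For $0\le r<e_M$, let $e(r)\le r<e^+(r)$ be the consecutive elements of $D\cup\{0\}$ around $r$. For $r>0$, write $r=q(r)e(r)+r'$ with $0\le r'<e(r)$. Then $1\le q(r)<\beta$.

The \emph{references} are $0$, the numbers $e_j$ with $j<M$, the numbers $e_j-1$ with $j\ge1$, and everything obtained from them by repeating $r\mapsto r'$. They can be listed, with repetitions, in $O(m^2)$ operations. For each reference we store the following, where defined:
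\begin{itemize}
\item the index of $e(r)$, the quotient $q(r)$ and a pointer to $r'$;
\item the bit lengths of $r-e(r)$, $e^+(r)-r$, $r'$ and $e(r)-r'$.
\end{itemize}
We also store the bit lengths of all $e_j-e_i$ with $0\le i\le j\le M$, the weights as exponents, and all $e[s]$. Computing the last of these takes $O(Mn\lambda)=O(m^{7/3})$ operations.

\emph{State.} The state consists of a pointer to a reference $r$, the position $t$ and an index $p$. The remainder $x$ always satisfies
\begin{equation}\label{inv}
|x-r|\le\beta^t.
\end{equation}
Initially $(r,t,p)=(0,n,M)$. The procedure stops when $t=-1$.

\emph{Estimates.} Let $v=\sum_{s\ge0}V_s\beta^s$ with integers $|V_s|\le\beta^3$, and suppose that $|v|\le\beta^{t+1}$. The summands with $s\ge t+2$ are multiples of $\beta^{t+2}$. Those with $s\le t-9$ have total absolute value at most $\beta^{t-5}$. Hence the residue of least absolute value of
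\[
\sum_{s=t-8}^{t+1}V_s\beta^s\pmod{\beta^{t+2}}
\]
is within $\beta^{t-5}$ of $v$. After scaling by $\beta^{8-t}$, this computation uses $O(B)$-bit integers.

We show below that at most $3m+1$ terms are ever subtracted. Since $\beta\ge64m^3$, we get $|X_s-q\,e[s]|\le\beta^3$ for $0\le q\le\beta$. So we can estimate $x-qe$, and also $e$, whenever its absolute value is at most $\beta^{t+1}$.

\emph{Comparisons.} Let $z\in D\cup\{0\}$, or let $z=q\,e(r)$ with $r>0$ and $1\le q\le\beta$. The sign of $r-z$ is known from the tables. With $e=e(r)$ and $e^+=e^+(r)$, the distance $|r-z|$ is one of
\begin{gather*}
(r-e)+(e-z),\qquad(e^+-r)+(z-e^+),\\
r'+(q(r)-q)e,\qquad(e-r')+(q-q(r)-1)e,
\end{gather*}
with both summands nonnegative. Round each positive factor down to a power of two, and let $\Lambda$ be the larger rounded summand. Then $\Lambda\le|r-z|\le6\Lambda$, and the stored bit lengths determine $\Lambda$ through its exponent.

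For $k\in\{2,4\}$, define $\mathrm{Test}(z,k)$ as follows.
\begin{itemize}
\item If $\Lambda\ge2\beta^t$, return the sign of $r-z$.
\item Otherwise $|x-z|\le13\beta^t\le\beta^{t+1}$, so we can estimate $x-z$. Return \emph{tie} if the estimate has absolute value at most $2\beta^{t-k}$, and return its sign if not.
\end{itemize}
A tie implies $|x-z|\le3\beta^{t-k}\le\beta^{t-1}$. A returned sign is the sign of $x-z$, and it implies $|x-z|\ge\beta^{t-k}$.

\emph{A move.} Put $a=\lceil M/n\rceil$.
\begin{enumerate}
\item Run $\mathrm{Test}(0,2)$. On a tie, set $r=0$, lower $t$ and end the move. Otherwise $x\ge\beta^{t-2}$.

\item We know that $0<x<e_M$. Locate $x$ in $D$ by binary search with $\mathrm{Test}(\cdot,4)$. On a tie with $e_j$, set $r=e_j$, lower $t$ and end the move. Otherwise we find $j$ with $e_j<x<e_{j+1}$. Since $x$ is an integer, $j\ge1$. Put $e=e_j$. Then $e>x/\beta\ge\beta^{t-3}$.

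\item If $j\le p-a$, lower $p$ by $a$ and end the move.

\item If $r<e$, replace $r$ by $e$. If $r\ge e_{j+1}$, replace $r$ by $e_{j+1}-1$. This preserves (\ref{inv}), and now $e(r)=e$.

\item Find $\tilde q$ with $|\tilde q-\lfloor x/e\rfloor|\le1$. If $e\ge\beta^t$, take $\tilde q=q(r)$, which works by (\ref{inv}). Otherwise $e<x<\beta^{t+1}$, so we have estimates $\tilde x$ and $\tilde e$. They satisfy
\[
\left|\frac{\tilde x}{\tilde e}-\frac xe\right|\le\frac{(1+\beta)\beta^{t-5}}{\beta^{t-3}/2}<1,
\]
and we take $\tilde q=\lfloor\tilde x/\tilde e\rfloor$.

\item Run $\mathrm{Test}(qe,4)$ for each $q\in[2,\beta]$ with $|q-\tilde q|\le1$. On a tie, $|x-qe|\le3\beta^{t-4}<e$. In that case subtract the term $(q-1)e$, set $r=e$, lower $t$ and end the move.

\item Otherwise $q=\lfloor x/e\rfloor$ is the largest tested value with a positive sign, or $1$ if there is none. Subtract the term $qe$, and choose the new reference as follows, where $x$ denotes the old remainder.
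\begin{itemize}
\item If $q=q(r)$, take $r'$.
\item If $q>q(r)$, then $r<qe\le x$. Take $0$.
\item If $q<q(r)$, then $x<(q+1)e\le r$. Take $e$.
\end{itemize}
In each case the new distance is at most the old one.
\end{enumerate}

Every move preserves (\ref{inv}) and has properties 1 and 2. Every subtraction is covered by (\ref{weight}). Whenever $t$ is lowered, $r$ is set to $0$ or to some $e_j$ with $j<M$. At $t=-1$, (\ref{inv}) forces $x=r$. This proves property 4.

The index $j$ never increases, so step 3 preserves $j\le p$. A term is therefore subtracted only when $p-a<j\le p$. Since $p$ falls by at most $a=O(m/n)$ per move, property 3 follows.

Finally, $t$ is lowered $n+1$ times and $p$ at most $n$ times. Step 7 replaces $x$ by $x\bmod e$, which is below both $e$ and $x/2$. So it occurs at most $\min\{M,w\}$ times. There are thus at most $n+1+M\le3m+1$ terms and at most $2n+1+\min\{M,w\}$ moves. By (\ref{par}), this gives the bound on $T$.
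\end{proof}

\begin{proof}[Proof of Lemma~\ref{pack}]
Represent an array of $O(P)$ records by one bit vector for each bit position of a record. A local PRAM instruction is a Boolean circuit of size $(\log P)^{O(1)}$. We evaluate it for all processors at once by bitwise operations on these vectors.

To simulate reading, sort the requests together with the memory cells by address. Copy the content of each cell along its run by a segmented scan, and sort back. Writing is handled in the same way. Bitonic sorting and scanning by doubling take $(\log P)^{O(1)}$ rounds. In each round, record $i$ interacts only with records $i\pm2^k$ for a single $k$. A round therefore needs only shifts, periodic masks and local circuits.

A shift or Boolean operation on a vector costs $O(1+P/w)$ operations. The masks, which also give the bits of the processor numbers, are built by doubling at an additional cost of $O(\log w)$ each.
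\end{proof}

\end{document}
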